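# A Short Proof of the Classification of Weakly Acyclic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Simon used schedulers to arrange the finite weakly acyclic games into a hierarchy of nine classes, which reduces to five for two players. We give a shorter, self-contained proof of this classification. One extremal argument replaces the three theorems by which they identified four of the classes. One graph on the three-dimensional cube, with a single movable edge, gives all the separations that need three players. We also give short proofs of their theorems on finite games solvable by the iterated elimination of never best responses and on cyclic coordination games. Finally, we confirm their conjecture that a game solvable in this way need not respect any set-based best response scheduler, by an example with four or more players.

## 1 Introduction

### 1.1 Background

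Suppose that the players of a strategic game take turns in switching to more profitable strategies. The game has the *finite improvement property* of [6] if this process always stops. It is *weakly acyclic* [9, 4] if from every starting point the process can be made to stop. Between these two lies the situation in which an authority decides who moves but not what he chooses. Such an authority was called a *scheduler* in [8].

The main result of Apt and Simon [1] classifies the finite weakly acyclic games by the kind of scheduler that forces termination. Their proof, the only one we know of, has two parts.

The first part shows that it makes no difference whether the scheduler remembers the past, or whether the players are confined to best responses. It applies a fixpoint construction twice and then simulates one history-dependent scheduler by another [1, Theorems 2–4].

The second part separates the remaining classes by seven examples. Two of them are glued together from smaller games and have 512 and 64 joint strategies.

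### 1.2 Our work

We prove the whole classification (Theorems 3 and 4 below) and simplify both parts.

For the first part we pass directly from the weakest of the four properties to the strongest. We delete joint strategies one at a time, as in the standard solution of reachability games [2], which also underlies [1]. The new step is to delete a joint strategy that maximizes the scheduled player's payoff against fixed strategies of his opponents. This converts a guarantee about best responses into one about all better responses, so no simulation is needed.

For the second part we use, in place of the glued games, games with eight joint strategies that differ in one edge. The two player material comes from [1], except that we merge three of its examples into one matrix with a parameter.

Sections 7 and 8 treat the two theorems of [1] that place specific games in the hierarchy. Section 7 also settles a conjecture made there. No result of [1] is assumed anywhere.

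## 2 Preliminaries

A ***game*** $G$ has players $N=\{1,\dots,n\}$, where $n\ge 2$, non-empty strategy sets $S_i$, and payoff functions $p_i:S\to\mathbb R$. Here $S=S_1\times\dots\times S_n$ is the set of ***joint strategies***. We write $s=(s_i,s_{-i})$. A ***best response*** of player $i$ to $s_{-i}$ is a maximizer of $p_i(\cdot,s_{-i})$. Let $\mathit{NBR}(s)$ be the set of players $i$ for whom $s_i$ is not a best response to $s_{-i}$. If this set is empty, $s$ is a (Nash) ***equilibrium***.

A ***step*** of player $i$, written $s\xrightarrow{i}s'$, is a pair with $s'_{-i}=s_{-i}$ and $p_i(s')>p_i(s)$. It is a ***BR-step*** if moreover $s'_i$ is a best response to $s_{-i}$. An ***improvement path*** is a maximal sequence of consecutive steps, and a ***BR-improvement path*** is a maximal sequence of consecutive BR-steps.

The class *FIP* consists of the games with no infinite improvement path. The class *WA* of weakly acyclic games consists of those in which a finite improvement path starts at every joint strategy. Using BR-improvement paths instead gives the classes *FBRP* and *BRWA*.

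## 3 Schedulers

A ***scheduler*** $f$ assigns a player in $\mathit{NBR}(s^k)$ to each sequence $s^1,\dots,s^k$ of joint strategies for which this set is non-empty. A sequence of steps through $s^1,s^2,\dots$ ***respects*** $f$ if its $k$th step is always made by player $f(s^1,\dots,s^k)$. A game ***respects the scheduler*** $f$ if no infinite improvement path respects $f$. It ***respects the BR-scheduler*** $f$ if no infinite BR-improvement path does.

A scheduler is

- ***state-based*** if its value depends only on $s^k$;
- ***set-based*** if its value is $g(\mathit{NBR}(s^k))$, where $g$ is a ***choice function***, that is, $g(A)\in A$ for all non-empty $A\subseteq N$;
- ***local*** if it is set-based and $g(A)\in B\subseteq A$ implies $g(B)=g(A)$.

For example, $g=\min$ and $g=\max$ define local schedulers.

We write *Sched*, *State*, *Set* and *Local* for the classes of games that respect, respectively, some scheduler, a state-based one, a set-based one and a local one. The subscript *BR* marks the corresponding classes for BR-schedulers. For finite games the definitions give

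$$
\begin{array}{ccccccccc}
\mathit{FIP}&\Rightarrow&\mathit{Local}&\Rightarrow&\mathit{Set}&\Rightarrow&\mathit{State}&\Rightarrow&\mathit{Sched}\\
\Downarrow&&\Downarrow&&\Downarrow&&\Downarrow&&\Downarrow\\
\mathit{FBRP}&\Rightarrow&\mathit{Local}_{BR}&\Rightarrow&\mathit{Set}_{BR}&\Rightarrow&\mathit{State}_{BR}&\Rightarrow&\mathit{Sched}_{BR}
\end{array}
$$

and $\mathit{Sched}_{BR}\Rightarrow\mathit{BRWA}\Rightarrow\mathit{WA}$.

## 4 BR-schedulers versus state-based schedulers

In view of this diagram, one implication suffices to show that *State*, *Sched*, $\mathit{State}_{BR}$ and $\mathit{Sched}_{BR}$ contain the same finite games.

**Theorem 1** ($\mathit{Sched}_{BR}\Rightarrow\mathit{State}$). *Every finite game that respects some BR-scheduler respects a state-based scheduler.*

**Proof.** Let the game respect the BR-scheduler $f$. Call $(s,i)$ an ***exit*** of a set $T\subseteq S$ if $s\in T$, $i\in\mathit{NBR}(s)$, and every step of player $i$ from $s$ leaves $T$.

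We claim that every non-empty set $T$ of non-equilibria has an exit. Start anywhere in $T$ and make BR-steps that respect $f$ and stay in $T$, for as long as possible. By assumption this stops, say at $t\in T$. There $f$ selects a player $i\in\mathit{NBR}(t)$, and none of his best responses to $t_{-i}$ yields an element of $T$. Among the $s\in T$ with $s_{-i}=t_{-i}$, choose one that maximizes $p_i$. Since $s\in T$, the strategy $s_i$ is not a best response. By maximality, every step of player $i$ from $s$ leaves $T$. So $(s,i)$ is an exit.

Now let $T$ be the set of all non-equilibria. While $T\neq\emptyset$, choose an exit $(s,i)$, put $h(s):=i$, and delete $s$ from $T$. This defines a state-based scheduler $h$. A step of player $h(s)$ from $s$ leads to an equilibrium or to a joint strategy deleted before $s$. Hence the game respects $h$. $\Box$

The implications $\mathit{Sched}\Rightarrow\mathit{State}$ and $\mathit{Sched}_{BR}\Rightarrow\mathit{State}_{BR}$ are stated in [1] for infinite games as well, and the same proof covers them. Use steps throughout for the first, and BR-steps throughout for the second, also in the definition of an exit. Then $(t,i)$ is itself an exit, so no maximum is needed. Continue the deletions transfinitely, taking intersections at limit stages. An infinite path respecting $h$ would give an infinite decreasing sequence of ordinals.

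## 5 Games with two players

The following observation and its proof are from [1].

**Proposition 2** ($\mathit{Set}\Rightarrow\mathit{Local}$, $\mathit{Sched}_{BR}\Rightarrow\mathit{FBRP}$). *A two player game in Set is in Local. A two player game in $\mathit{Sched}_{BR}$ is in FBRP.*

**Proof.** The only choice functions are $\min$ and $\max$, which proves the first claim. After a BR-step only the other player can move. So a BR-improvement path without its first element respects every scheduler, which proves the second. $\Box$

**Example 1** ($\mathit{WA}\not\Rightarrow\mathit{BRWA}$, $\mathit{BRWA}\not\Rightarrow\mathit{FBRP}$, $\mathit{Local}\not\Rightarrow\mathit{FIP}$). For $x\in\{1,2,3\}$ let $H_x$ be the game below. The game $H_1$ is Example 4 of [1], and $H_2$ and $H_3$ are variants of its Examples 3 and 1.

$$
\begin{array}{c|ccc}
 &L&C&R\\\hline
U&0,2&1,0&0,x\\
M&1,0&0,1&0,0\\
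D&0,0&0,0&1,0
\end{array}
$$

The only equilibrium is $DR$. No step enters $DL$, $DC$ or $MR$, so we may ignore these three. The steps among the other six joint strategies are

$$UL\to ML\to MC\to UC\to UL\qquad\text{and}\qquad UC\to UR\to DR,$$

together with $UR\to UL$ if $x=1$, and $UL\to UR$ if $x=3$. Thus each $H_x$ is in *WA* and not in *FIP*.

- For $x=1$ the only step leaving the displayed cycle, $UC\to UR$, is not a BR-step. So $H_1\notin\mathit{BRWA}$.
- For $x=2$ all displayed steps are BR-steps. So $H_2\in\mathit{BRWA}\setminus\mathit{FBRP}$.
- For $x=3$ the choice function $\max$ forbids $UL\to ML$. All other steps go forward in the list $ML,MC,UC,UL,UR,DR$. So $H_3\in\mathit{Local}$. $\Box$

**Example 2** ($\mathit{FBRP}\not\Rightarrow\mathit{Set}$). Let $J$ be the following symmetric game, Example 2 of [1].

$$
\begin{array}{c|ccc}
 &A&B&C\\\hline
A&2,2&2,0&0,1\\
B&0,2&1,1&1,0\\
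C&1,0&0,1&0,0
\end{array}
$$

The unique best responses to $A,B,C$ are $A,A,B$. On a BR-improvement path the players alternate, so every step after the first selects $A$. Hence $J\in\mathit{FBRP}$. The cycle

$$BB\xrightarrow{1}AB\xrightarrow{2}AC\xrightarrow{1}BC\xrightarrow{2}BB$$

respects $\min$, because $\mathit{NBR}(AB)=\mathit{NBR}(BC)=\{2\}$. Its mirror image respects $\max$. Hence $J\notin\mathit{Set}$. $\Box$

Theorem 1, Proposition 2 and the games $H_3,J,H_2,H_1$ yield the first half of the classification [1, Figure 3].

**Theorem 3.** *For finite two player games,*

$$\mathit{FIP}\subsetneq\mathit{Local}=\mathit{Set}\subsetneq\mathit{FBRP}\subsetneq\mathit{BRWA}\subsetneq\mathit{WA},$$

*and each of $\mathit{Local}_{BR}$, $\mathit{Set}_{BR}$, $\mathit{State}_{BR}$, $\mathit{Sched}_{BR}$, State and Sched equals FBRP.*

## 6 Remaining separations

Take three players, each with the strategies 0 and 1. Then $S$ is the vertex set of a cube and every step is a BR-step. As in [1], we specify a game by orienting some edges of the cube. Put $p_i(s):=1$ if an oriented edge enters $s$ by changing coordinate $i$, and $p_i(s):=0$ otherwise. The steps are then exactly the oriented edges.

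**Example 3** ($\mathit{Local}\not\Rightarrow\mathit{FBRP}$, $\mathit{Set}\not\Rightarrow\mathit{Local}_{BR}$, $\mathit{State}\not\Rightarrow\mathit{Set}_{BR}$). Orient the nine edges that avoid $111$ to form the cycle

$$000\xrightarrow{1}100\xrightarrow{2}110\xrightarrow{1}010\xrightarrow{3}011\xrightarrow{2}001\xrightarrow{3}000$$

and the two shortcuts

$$000\xrightarrow{2}010,\qquad 100\xrightarrow{3}101\xrightarrow{1}001.$$

For $v\in\{011,110,101\}$ let $K_v$ be the game obtained by adding the edge $v\to111$. Its only equilibrium is $111$, and a scheduler has a choice only at $000$, $100$ and $v$.

In $K_{011}$ the choice function $\min$ allows exactly the steps

$$101\to001\to000\to100\to110\to010\to011\to111.$$

So $K_{011}\in\mathit{Local}$, while the cycle shows that $K_{011}\notin\mathit{FBRP}$.

Now let $v$ be $110$ or $101$. Then $111$ can be entered only from $v$, the vertex $v$ only from $100$, and $100$ only from $000$. So a state-based scheduler that leads from $000$ to the equilibrium must allow

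$$000\to100\to v\to111.$$

This determines the scheduler. The game does respect it, since from the four other vertices the steps are forced and lead to $000$.

- For $v=110$ this scheduler selects 1 from $\{1,2\}$, 2 from $\{2,3\}$ and 3 from $\{1,3\}$. It is therefore set-based. It is not local, since a local $g$ selects $g(N)$ from both pairs containing that player. So $K_{110}\in\mathit{Set}\setminus\mathit{Local}_{BR}$.
- For $v=101$ it selects 1 from $\{1,2\}$ at $000$, but 2 from $\{1,2\}$ at $101$. So $K_{101}\in\mathit{State}\setminus\mathit{Set}_{BR}$. $\Box$

We can now complete the classification [1, Figure 8].

**Theorem 4.** *For finite games, $\mathit{State}=\mathit{Sched}=\mathit{State}_{BR}=\mathit{Sched}_{BR}$, and*

$$
\begin{array}{ccccccccccc}
\mathit{FIP}&\Rightarrow&\mathit{Local}&\Rightarrow&\mathit{Set}\\
\Downarrow&&\Downarrow&&\Downarrow\\
\mathit{FBRP}&\Rightarrow&\mathit{Local}_{BR}&\Rightarrow&\mathit{Set}_{BR}&\Rightarrow&\mathit{State}&\Rightarrow&\mathit{BRWA}&\Rightarrow&\mathit{WA}.
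\end{array}
$$

*None of these ten implications can be reversed, even for games with at most three players.*

**Proof.** The equalities and implications follow from Section 3 and Theorem 1. The converses are refuted as follows.

| Implications | Counterexample to the converse |
|---|---|
| $\mathit{FIP}\Rightarrow\mathit{Local}$ | $H_3$ |
| the three vertical ones | $J$ |
| $\mathit{FBRP}\Rightarrow\mathit{Local}_{BR}$ | $K_{011}$ |
| $\mathit{Local}\Rightarrow\mathit{Set}$ and $\mathit{Local}_{BR}\Rightarrow\mathit{Set}_{BR}$ | $K_{110}$ |
| $\mathit{Set}_{BR}\Rightarrow\mathit{State}$ | $K_{101}$ |
| $\mathit{State}\Rightarrow\mathit{BRWA}$ | $H_2$, by Proposition 2 |
| $\mathit{BRWA}\Rightarrow\mathit{WA}$ | $H_1$ |

$\Box$

## 7 Games solvable by eliminating never best responses

A strategy of player $i$ is a ***never best response*** if it is a best response to no $s_{-i}$. A round of elimination removes some never best responses from the current game. A game is ***solvable by IENBR*** (iterated elimination of never best responses) if finitely many rounds can leave each player with one strategy.

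Theorem 7 of [1] states that finite games solvable by IENBR are in $\mathit{State}_{BR}$. Its proof cuts the paths of a fair scheduler into blocks, invokes order independence of the elimination, and then removes the scheduler's memory. Closely related convergence results are due to Kukushkin [3] and to Nisan et al. [7].

The shortest argument we know of is Milchtaich's [5, Lemma 1 and Theorem 2], stated for *BRWA*. It builds a weak potential from the rounds in which strategies are removed. The induction below, when unwound, selects players just as he does. Its modest advantage is that it needs no potential and looks at one round only.

**Theorem 5** ($\mathit{IENBR}\Rightarrow\mathit{State}_{BR}$). *If rounds of elimination reduce a finite game $G$ to a game in $\mathit{State}_{BR}$, then $G\in\mathit{State}_{BR}$. In particular, every finite game solvable by IENBR is in $\mathit{State}_{BR}$.*

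**Proof.** By induction it suffices to treat one round, leading from $G$ to a game $G'$ with joint strategies $S'$. Let $G'$ respect the state-based BR-scheduler $h$. Best responses exist in $G$ and none is removed. So at each $s\in S'$ the two games have the same set $\mathit{NBR}(s)$ and the same BR-steps.

Extend $h$ to each $s\notin S'$ by selecting a player whose strategy was removed. He belongs to $\mathit{NBR}(s)$, and his BR-step takes him to a retained strategy. So a BR-improvement path respecting $h$ enters $S'$ within $n$ steps. From there it is a BR-improvement path of $G'$ respecting $h$, and hence finite.

For the last claim, note that a game with one joint strategy has no steps. $\Box$

Apt and Simon showed that $\mathit{State}_{BR}$ cannot be replaced by $\mathit{Local}_{BR}$ in the last claim. They conjectured that it cannot be replaced by $\mathit{Set}_{BR}$ either [1, end of Section 7]. The next example confirms this.

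**Example 4** ($\mathit{IENBR}\not\Rightarrow\mathit{Set}_{BR}$). Let $n\ge4$. The strategies of player $k$ are the bits 0 and 1 and the pairs $(i,j)$ of players with $i<j$ and $k\notin\{i,j\}$. A pair pays $-1$. A bit pays 1 if it equals the player's *target*, and 0 otherwise.

A player's target is 0, unless exactly one of his opponents selects a pair $(i,j)$ and he is named in it. In that case his target is $s_j$ if he is $i$, and $1-s_i$ if he is $j$.

The target is always the unique best response. So we can first remove all pairs and then all 1s, and the game is solvable by IENBR.

Let $g$ be any choice function. It passes over one member of each of the $\binom n2>n$ two-element sets of players. Hence some player $k$ is passed over twice, say $g(\{i,k\})=i$ and $g(\{j,k\})=j$ with $i<j$. Let $k$ select $(i,j)$, let $i$ and $j$ select bits, and let everybody else select 0. Then $\mathit{NBR}(s)=\{i,k\}$ if $s_i\ne s_j$, and $\mathit{NBR}(s)=\{j,k\}$ if $s_i=s_j$. So under $g$ the players $i$ and $j$ flip their bits forever, and the game is not in $\mathit{Set}_{BR}$. $\Box$

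## 8 Coordination on a cycle

In a ***cyclic coordination game*** the strategy sets, which may be infinite, share an element $t_0$. Counting players modulo $n$, the payoffs are

$$
p_i(s)=\begin{cases}0&\text{if } s_i=t_0,\\ 1&\text{if } s_i=s_{i-1}\neq t_0,\\ -1&\text{otherwise.}\end{cases}
$$

The next theorem is proved in [1, Section 9] by means of a modified lexicographic potential. We keep from that proof the analysis of the player of lowest priority. It already implies that he moves at most once, which makes the potential unnecessary.

**Theorem 6.** *A cyclic coordination game, finite or not, respects all local schedulers.*

**Proof.** Let $g$ define a local scheduler. Put $A_1:=N$ and $A_{k+1}:=A_k\setminus\{g(A_k)\}$ for $k<n$, so that $A_n=\{l\}$ for some $l$. Given a non-empty $A\subseteq N$, take the largest $k$ with $A\subseteq A_k$. If $k<n$, then $g(A_k)\in A$, so $g(A)=g(A_k)\ne l$. Thus $l$ is selected at $s$ only if $\mathit{NBR}(s)=\{l\}$.

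At such an $s$ every other player has a non-negative payoff, so he plays $t_0$ or copies his predecessor. If $s_{l-1}\ne t_0$, going backwards round the cycle gives $s_{l-1}=s_{l-2}=\dots=s_l$. Then $p_l(s)=1$, contradicting $l\in\mathit{NBR}(s)$. So $s_{l-1}=t_0$, and $l$ can improve only by switching to $t_0$.

On an improvement path respecting $g$ every step of $l$ is therefore a switch to $t_0$, so he moves at most once. Once player $i-1$ has stopped moving, the payoff of player $i$ changes only through his own steps, so he moves at most twice more. Applying this to $i=l+1,\dots,l+n-1$ in turn shows that the path is finite. $\Box$
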